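# Listening for Echoes: A Short Proof that Higher-Order Markov Random Fields Can Be Learned from Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaitonde, Moitra, and Mossel proved that the dependency graph of a bounded-degree Markov random field of any order can be recovered from $O(n\log n)$ Glauber updates in time $O(n^2\log n)$. Their proof estimates second moments at stopping times, and much of its effort goes into preventing feedback between the two sites being tested.

We give a short proof of the full theorem that uses this feedback as the signal. When two sites update in the order $i,i,j,i$, the second value of site $i$ affects the third through site $j$. The two influences along this round trip have the same sign, so their product detects the edge. The rest of the proof is an elementary calculation with Poisson clocks and one exponential moment bound. The required trajectory is shorter by a factor of order the maximum degree. The clock calculation also gives a short proof of parameter recovery.

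## 1 Introduction

A Markov random field (MRF) on $\{-1,1\}^n$ is a distribution $\mu(x)\propto\exp(\psi(x))$, where $\psi$ is a multilinear polynomial. The degree $k$ of $\psi$ is the *order* of the field. Its *dependency graph* $G$ joins two sites when some monomial of $\psi$ contains both. The known algorithms for recovering $G$ from independent samples take time $n^{\Theta(k)}$, and the problem contains sparse parity with noise as a special case [KM17, HKM17].

Gaitonde, Moitra, and Mossel [GMM25], henceforth GMM, discovered that this obstacle disappears if the learner watches the Glauber dynamics, in which sites resample their values one at a time. Nearly quadratic time then suffices at every fixed order. We derive their theorem from one observation:

> *The influence of one site on another can have either sign, but the influence of a site on itself by way of one neighbor is never negative.*

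### 1.1 Our Results

We use the hypotheses of GMM, recalled in Assumption 1. A $(k,d,\alpha,\lambda)$-MRF has order at most $k$, maximum degree at most $d$, edge strength at least $\alpha$, and width at most $\lambda$. The initial configuration is arbitrary, and nothing is assumed about mixing. The following is their main theorem.

**Theorem 1.1** (Theorem 4.4, informal). *With high probability, the dependency graph of a $(k,d,\alpha,\lambda)$-MRF can be recovered from $O(n\log n)$ Glauber updates in time $O(n^2\log n)$. The hidden constants are $\mathsf{poly}(d^k,e^{\lambda k},1/\alpha)$.*

The shorter proof loses nothing quantitatively. Both analyses are governed by a signal strength
$$\eta=\Theta\big(\alpha^2e^{-6\lambda}(2de^{2\lambda})^{-(k-2)}\big).$$
For failure probability $\delta$, Algorithm 1 of GMM uses $\Theta(d^4\eta^{-6}\log(n/\delta))$ updates per site, and ours uses $O(d^3\eta^{-6}\log(n/\delta))$. Their extension to unobserved sites also follows (Corollary 4.5).

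GMM go on to estimate the coefficients once $G$ is known. We prove this too, in a separate section that Theorem 1.1 does not use.

**Theorem 1.2** (Theorem 5.2, informal). *Given $G$, logistic regression at each site recovers all coefficients of $\psi$ to within $\varepsilon$, with high probability, from $\mathsf{poly}(d^k,e^{\lambda k})\,\varepsilon^{-2}\log n$ updates per site. The runtime is $n\log n\cdot\mathsf{poly}(d^k,e^{\lambda k},1/\varepsilon)$.*

The corresponding bound of GMM, for a different choice of sample times and $\lambda=\Omega(1)$, is $\widetilde O(d^{O(\lambda k^2)}\varepsilon^{-4}\log n)$.

### 1.2 Other Related Work

**Learning Discrete Models from Dynamics.** Bresler, Gamarnik, and Shah [BGS18] introduced, for the Ising model, the idea of testing a pair of sites in windows so short that their other neighbors rarely move. GMM added a waiting period before each window to make higher-order interactions visible. We keep both ideas. Like GMM, we also use maximal monomials in the manner of Klivans and Meka [KM17]. Regression on Ising trajectories is studied in [DLVM21, GM24], and [GMM26] learns Ising models when only changes of spin are visible. For $k\ge3$, the only earlier proof of Theorem 1.1 that we know is that of GMM.

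**Gaussian Models.** The pattern $iiji$ is due to Shen, Wu, Majid, and Moitra [SWMM26], who use it for Gaussian graphical models; it also appears in [TRD25, TD26]. In [SWMM26], the second update of $i$ serves to remove feedback. Its value does not enter the statistic, which estimates the signed influence of $j$ on $i$. This suffices for pairwise models, where the sign is fixed. Our statistic uses that second value and ignores the values of $j$.

**Correlations in Gibbs Samplers.** Liu, Wong, and Kong [LWK94] showed that successive values of one component of a stationary two-component Gibbs sampler are nonnegatively correlated. Lemma 4.1 is an explicit form of this phenomenon for two spins started out of equilibrium. Our contribution is to use it as an edge test.

## 2 Technical Overview

**The Sign Problem.** The effect of site $j$ on site $i$ is governed by $\partial_i\partial_j\psi(X^t)$. For $k\ge3$, this quantity can change sign as other sites move, so its time average may vanish on an edge. GMM square it by the method of moments, sampling $i$ twice on each side of an update of $j$. The difficulty is that $j$ reacts to the latest value of $i$. Their statistic and conditioning are arranged to avoid this dependence [GMM25, Proposition 4.4 and Remark 1].

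**The Echo.** Suppose the sites update in the order $i,i,j,i$, and site $i$ takes the values $Y_1,Y_2,Y_3$. The first two are independent copies. Since $Y_1$ is overwritten before $j$ can read it, only $Y_2$ affects $Y_3$. The mean of
$$(Y_2-Y_1)\,Y_3$$
is therefore the variance of $Y_2$, times the influence of $i$ on $j$, times the influence of $j$ on $i$. Mixed partial derivatives commute, so this is a positive multiple of $(\partial_i\partial_j\psi)^2$.

**The Remaining Steps.** We still need $|\partial_i\partial_j\psi|\ge\alpha$ to hold reasonably often. From any configuration, at most $k-2$ flips achieve this, and we compute the probability that the clocks force exactly those flips. We then sum the statistic over fixed blocks of time, scoring zero when the pattern is absent. Each part of the original argument is replaced as follows.

| Task | In [GMM25] | Here |
|---|---|---|
| Detect an edge | Three second moments under nested conditioning (Proposition 4.4), and a separate argument for non-edges (Lemma 4.6) | One identity for both cases (Lemma 4.1) |
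| Make the influence large | Orderings of last updates and Santha–Vazirani sources (Lemmas 3.7 and 4.1, Appendix A) | A product of Poisson probabilities (Lemma 4.2) |
| Aggregate | A filtration that reveals future update times, stopping times, and separate tail bounds for the statistic and the waiting times (Section 4.1, Theorem 4.7, Proposition 4.8) | One exponential moment over fixed blocks (Theorem 4.4) |

## 3 Preliminaries

### 3.1 Polynomials and Markov Random Fields

Write $f:\{-1,1\}^n\to\mathbb R$ as $f(x)=\sum_S\widehat f(S)x^S$, where $x^S=\prod_{v\in S}x_v$. Let $\|f\|_1=\sum_S|\widehat f(S)|$, so that $|f(x)|\le\|f\|_1$. The partial derivative is
$$\partial_if(x)=\tfrac12\big(f(x^{i\to1})-f(x^{i\to-1})\big)=\sum_{S\ni i}\widehat f(S)x^{S\setminus\{i\}}.$$
A set $S$ is a *maximal monomial* of $f$ if $\widehat f(S)\neq0$ and $\widehat f(S')=0$ for all $S'\supsetneq S$.

For $\mu\propto e^\psi$, write $i\sim j$ if $\partial_i\partial_j\psi\not\equiv0$. These pairs are the edges of $G$. The polynomial $\partial_i\psi$ depends only on the sites in $\mathcal N(i)=\{j:j\sim i\}$.

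**Assumption 1** ($(k,d,\alpha,\lambda)$-MRF).

1. $\deg\psi\le k$.
2. $|\mathcal N(i)|\le d$ for all $i$.
3. Every edge is contained in a maximal monomial $S$ of $\psi$ with $|\widehat\psi(S)|\ge\alpha$.
4. $\|\partial_i\psi\|_1\le\lambda$ for all $i$.

We may increase $k$ and $d$ or decrease $\alpha$, and $\deg\psi\le d+1$ always holds. We therefore assume $2\le k\le d+1$ and $0<\alpha\le\lambda$. We also take $n\ge2$ and normalize $\widehat\psi(\emptyset)=0$.

### 3.2 Continuous-Time Glauber Dynamics

The process $(X^t)_{t\ge0}$ starts from any $X^0$. Each site updates at the points of its own independent Poisson process of rate one. When site $i$ updates in configuration $x$, its new value is drawn from $\mu$ conditioned on the other sites. This is a random sign with mean
$$m_i(x)=\tanh(\partial_i\psi(x)).$$
As in GMM, the learner sees the trajectory and all update times, including updates that change nothing.

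We realize the process by giving each update an independent uniform *mark* in $[0,1]$, hidden from the learner. The new value is $+1$ exactly when the mark is at most $(1+m_i(x))/2$. Let $\mathcal F_t$ be generated by $X^0$ and the update times and marks up to time $t$. Later update times and marks are independent of $\mathcal F_t$.

The bound $|\partial_i\psi|\le\lambda$ has two consequences. First, put
$$\gamma=\tfrac12e^{-2\lambda}\le\tfrac12(1-\tanh\lambda).$$
In every configuration, a mark below $\gamma$ *forces* the value $+1$, and a mark above $1-\gamma$ forces $-1$. Second, since $\cosh z\le e^{|z|}$,
$$e^{-2\lambda}\le\tanh'(z)=1-\tanh^2(z)\le1\qquad\text{for }|z|\le\lambda.\tag{1}$$

## 4 Structure Learning from Echoes

We compute the echo in Section 4.1 and bound the probability of reaching a nearby configuration in Section 4.2. Section 4.3 combines the two into an edge test, and Section 4.4 finishes the proof. Assumption 1 holds throughout.

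### 4.1 The Echo Identity

**Lemma 4.1** (Echo). *Fix $i\ne j$. Starting from $x$, update the sites $i,i,j,i$ in this order, and let $Y_1,Y_2,Y_3\in\{-1,1\}$ be the three new values of site $i$. Then*
$$h(x):=\tfrac12\,\mathbb E[(Y_2-Y_1)Y_3]=c(x)\,\big(\partial_i\partial_j\psi(x)\big)^2\quad\text{for some }c(x)\ge\tfrac12e^{-6\lambda}.$$

*Proof.* With all other sites fixed, $m_i$ is a function of the single sign at $j$, so it is affine: $u\mapsto a+bu$. Likewise, $m_j$ is an affine function $u\mapsto a'+b'u$ of the sign at $i$. Composing the last two updates gives
$$\mathbb E[Y_3\mid Y_1,Y_2]=a+b(a'+b'Y_2).$$
The signs $Y_1,Y_2$ are independent with common mean $m_i(x)$. Hence
$$\mathbb E[(Y_2-Y_1)Y_3]=bb'\,\mathbb E[(Y_2-Y_1)Y_2]=bb'\,\big(1-m_i(x)^2\big).$$
By the mean value theorem, there are $z,z'\in[-\lambda,\lambda]$ with
$$b=\partial_jm_i(x)=\tanh'(z)\,\partial_j\partial_i\psi(x),\qquad b'=\partial_im_j(x)=\tanh'(z')\,\partial_i\partial_j\psi(x).$$
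The two mixed partials are equal. By (1), each of $\tanh'(z)$, $\tanh'(z')$, and $1-m_i(x)^2$ is at least $e^{-2\lambda}$. ∎

### 4.2 Reaching a Nearby Configuration

**Lemma 4.2** (Steering). *Let $U$ be a set of at most $d$ sites. Let $y\in\{-1,1\}^U$ be determined by $\mathcal F_t$ and differ from $X^t_U$ in at most $r$ coordinates. Then*
$$\Pr\big(X^{t+1/d}_U=y\mid\mathcal F_t\big)\ge q_r:=e^{-1}(\gamma/d)^r.$$

*Proof.* During $(t,t+1/d]$, require each site of $U$ that agrees with $y$ to have no update. This has probability $e^{-1/d}$ per site. Require each site that disagrees to have exactly one update, with a mark that forces its value in $y$. This has probability $e^{-1/d}\gamma/d$ per site. The requirements are independent, and $e^{-|U|/d}\ge e^{-1}$. ∎

### 4.3 The Adjacency Statistic

Set
$$\eta=\tfrac12e^{-6\lambda}\alpha^2q_{k-2},\qquad L=\frac{\eta}{16d},\qquad\rho=\frac{e^{-2L}L^4}{24}.\tag{2}$$
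Here $\eta\le1$ because $\alpha\le\lambda$. For $\ell\ge1$, let
$$t_\ell=(\ell-1)(1/d+L),\qquad s_\ell=t_\ell+1/d.$$
Block $\ell$ consists of a waiting period $(t_\ell,s_\ell]$, followed by a *window* $(s_\ell,t_{\ell+1}]$ of length $L$.

Fix $i\ne j$. Let $\mathcal C_\ell$ be the event that the updates of these two sites in the window are exactly $i,i,j,i$, in this order. Their total number is Poisson with mean $2L$, and each belongs to $i$ or $j$ by a fair coin toss. Thus $\Pr(\mathcal C_\ell)=\rho$. On $\mathcal C_\ell$, let $Y_1,Y_2,Y_3$ be the new values of $i$, and define
$$Z_\ell=\begin{cases}\tfrac12(Y_2-Y_1)Y_3&\text{on }\mathcal C_\ell,\\0&\text{otherwise.}\end{cases}\tag{3}$$
Then $Z_\ell$ is $\mathcal F_{t_{\ell+1}}$-measurable and $|Z_\ell|\le\mathbf 1_{\mathcal C_\ell}$.

**Proposition 4.3** (Separation). *If $i\not\sim j$, then $\mathbb E[Z_\ell\mid\mathcal F_{t_\ell}]\le\rho\eta/4$. If $i\sim j$, then $\mathbb E[Z_\ell\mid\mathcal F_{t_\ell}]\ge3\rho\eta/4$.*

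*Proof.* Drop the index $\ell$. Let $\mathcal B$ be the event that no site of $(\mathcal N(i)\cup\mathcal N(j))\setminus\{i,j\}$ updates in the window. Then $\Pr(\mathcal B^c)\le2dL=\eta/8$. Also, $\mathcal B$, $\mathcal C$, and $\mathcal F_s$ are independent, since they involve different clocks or disjoint times.

Condition on $\mathcal F_s$ and on all update times in the window. The marks in the window remain independent and uniform. On $\mathcal B\cap\mathcal C$, the sites $i,j$ perform the experiment of Lemma 4.1 from $X^s$, so $Z$ has conditional mean $h(X^s)$. Thus the difference $Z-h(X^s)\mathbf 1_{\mathcal C}$ has conditional mean zero on $\mathcal B\cap\mathcal C$. It vanishes off $\mathcal C$ and is always bounded by $2$ in absolute value. Averaging gives
$$\Big|\,\mathbb E[Z\mid\mathcal F_t]-\rho\,\mathbb E[h(X^s)\mid\mathcal F_t]\,\Big|\le2\Pr(\mathcal C\cap\mathcal B^c)\le\rho\eta/4.\tag{4}$$

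If $i\not\sim j$, then $h\equiv0$ by Lemma 4.1, and (4) gives the claim.

If $i\sim j$, take a maximal monomial $S\supseteq\{i,j\}$ with $|\widehat\psi(S)|\ge\alpha$, and put $R=S\setminus\{i,j\}$. Average $y^R\,\partial_i\partial_j\psi(y)$ over the configurations $y$ that agree with $X^t$ outside $R$. Only monomials of $\psi$ that contain $S$ contribute, so by maximality the average is $\widehat\psi(S)$. Hence some such $y$ satisfies $|\partial_i\partial_j\psi(y)|\ge\alpha$.

Now $|R|\le k-2$, and $\partial_i\partial_j\psi$ depends only on $\mathcal N(i)$. Lemma 4.2 with $U=\mathcal N(i)$ therefore gives
$$\Pr\big(|\partial_i\partial_j\psi(X^s)|\ge\alpha\mid\mathcal F_t\big)\ge q_{k-2}.$$
By Lemma 4.1, $\mathbb E[h(X^s)\mid\mathcal F_t]\ge\frac12e^{-6\lambda}\alpha^2q_{k-2}=\eta$. The claim follows from (4). ∎

### 4.4 The Algorithm and Its Guarantees

> **Algorithm 1:** EchoTest$(k,d,\alpha,\lambda,\delta)$
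>
> 1. Define $\eta,L,\rho$ by (2). Set $M=\lceil64\log(n^2/\delta)/(\rho\eta^2)\rceil$ and $T=M(1/d+L)$.
> 2. Observe the dynamics on $[0,T]$.
> 3. For each pair $i<j$, compute $Z_1,\dots,Z_M$ by (3). Output the edge $\{i,j\}$ if $\sum_{\ell=1}^MZ_\ell\ge M\rho\eta/2$.

**Theorem 4.4.** *Let $\mu$ be a $(k,d,\alpha,\lambda)$-MRF, let $X^0$ be arbitrary, and let $\delta\in(0,1)$. Algorithm 1 observes a trajectory of length*
$$T=O\big(d^3\eta^{-6}\log(n/\delta)\big).$$
*With probability at least $1-\delta$, it outputs $G$, reads at most $2nT$ updates, and runs in time $O(d^4\eta^{-6}n^2\log(n/\delta))$. The implied constants are absolute.*

*Proof.* Fix a pair. Set $\theta=\eta/8$ if $i\not\sim j$, and $\theta=-\eta/8$ if $i\sim j$. In either case, a wrong answer implies $\theta\sum_\ell(Z_\ell-\rho\eta/2)\ge0$.

We have $e^u\le1+u+u^2$ for $|u|\le1$, and $\mathbb E[Z_\ell^2\mid\mathcal F_{t_\ell}]\le\rho$. As in the usual proof of Bernstein's inequality for martingales, these give
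$$\mathbb E\big[e^{\theta(Z_\ell-\rho\eta/2)}\mid\mathcal F_{t_\ell}\big]\le\exp\Big(\theta\big(\mathbb E[Z_\ell\mid\mathcal F_{t_\ell}]-\rho\eta/2\big)+\theta^2\rho\Big).$$
By Proposition 4.3, the exponent is at most $-\rho\eta^2/32+\rho\eta^2/64=-\rho\eta^2/64$. Iterating over the blocks and applying Markov's inequality, the pair is misclassified with probability at most $e^{-M\rho\eta^2/64}\le\delta/n^2$. So the output is $G$ except with probability $\delta/2$.

It remains to count resources. Since $\rho=\Theta(\eta^4/d^4)$, we have $M=O(d^4\eta^{-6}\log(n/\delta))$, and $T\le2M/d$. The number of updates is Poisson with mean $nT$, so it exceeds $2nT$ with probability at most $e^{-nT/3}$. This is at most $\delta/2$, because $T\ge M/d\ge64\log(n^2/\delta)$.

One pass through the updates records, for each site and window, the number of updates and the times and values of the first three. Each $Z_\ell$ then takes constant time to compute. The total is $O(nT+n^2M)=O(n^2M)$. ∎

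Since $1/\eta=\mathsf{poly}(d^k,e^{\lambda k},1/\alpha)$, this proves Theorem 1.1. The discrete-time chain, which updates one uniformly random site per step, is covered too. The learner inserts independent exponential delays of rate $n$ between steps and obtains exactly the continuous-time process.

### 4.5 Unobserved Variables

**Corollary 4.5.** *Suppose that only the sites in $A\subseteq[n]$ are observed. Applied to the pairs in $A$, Algorithm 1 recovers the induced graph $G[A]$ with the guarantees of Theorem 4.4.*

*Proof.* The statistic (3) reads only the update times of $i$ and $j$ and the values of $i$. ∎

## 5 Parameter Learning by Logistic Regression

Now suppose $G$ is known. We follow the standard analysis of a convex estimator, which bounds the gradient at the truth and the curvature around it [NRWY12, VMLC16, DLVM21]. The curvature comes from Lemma 4.2 and the following interpolation bound.

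**Lemma 5.1.** *Let $g$ be a multilinear polynomial of degree at most $r$ in at most $d$ signs. Every $x$ is within Hamming distance $r$ of some $y$ with $|g(y)|\ge(2d+1)^{-r}\|g\|_1$.*

*Proof.* Let $K$ be the maximum of $|g|$ on this Hamming ball. In the $\{0,1\}$-valued variables $z_v=(1-x_vy_v)/2$, write $g(y)=\sum_{|R|\le r}c_Rz^R$. By inclusion–exclusion, $c_R$ is a signed sum of $2^{|R|}$ values of $g$ on the ball. As a polynomial in $y$, each $z^R$ has $\|z^R\|_1=1$. Hence $\|g\|_1\le K\sum_{u\le r}2^u\binom du\le K(2d+1)^r$. ∎

Use the blocks of Section 4.3, now with $L=1/d$, and fix a site $i$. Let $I_\ell$ indicate that, in window $\ell$, site $i$ updates exactly once and none of its neighbors updates. Put $V_\ell=X^{s_\ell}_{\mathcal N(i)}$ and $W_\ell=X_i^{t_{\ell+1}}$. The logistic loss is
$$\mathcal L_i(p)=\frac1M\sum_{\ell=1}^MI_\ell\log\big(1+e^{-2W_\ell\,p(V_\ell)}\big).$$
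We minimize it over the set $P_i$ of polynomials on $\mathcal N(i)$ with degree at most $k-1$ and $\|p\|_1\le\lambda$. These involve at most $D=(d+1)^{k-1}$ monomials. Set
$$\zeta=\frac{q_{k-1}}{e^2d\,(2d+1)^{2(k-1)}},\qquad\nu=\frac{e^{-2\lambda}\zeta}{8}.$$

**Theorem 5.2.** *Let $\varepsilon,\delta\in(0,1)$ and $M=\lceil8\log(4nD^2/\delta)/(\nu\varepsilon)^2\rceil$. With probability at least $1-\delta$, the following holds for all $i$: every $p\in P_i$ with $\mathcal L_i(p)\le\min_{P_i}\mathcal L_i+\nu\varepsilon^2$ satisfies $\|p-\partial_i\psi\|_1\le\varepsilon$.*

*Proof.* Write $p^*=\partial_i\psi\in P_i$. The indicator $I_\ell$ is independent of $\mathcal F_{s_\ell}$ and has mean at least $e^{-2}/d$. Lemmas 4.2 and 5.1 therefore show that every polynomial $g$ on $\mathcal N(i)$ of degree at most $k-1$ satisfies
$$\mathbb E\big[I_\ell\,g(V_\ell)^2\mid\mathcal F_{t_\ell}\big]\ge\zeta\|g\|_1^2.\tag{5}$$

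Given $\mathcal F_{s_\ell}$ and $I_\ell=1$, the mean of $W_\ell$ is $\tanh p^*(V_\ell)$. So for sets $R,R'\subseteq\mathcal N(i)$ of size at most $k-1$, both
$$I_\ell\big(\tanh p^*(V_\ell)-W_\ell\big)V_\ell^R\qquad\text{and}\qquad I_\ell V_\ell^RV_\ell^{R'}-\mathbb E\big[I_\ell V_\ell^RV_\ell^{R'}\mid\mathcal F_{t_\ell}\big]$$
are martingale differences bounded by $2$. By the Azuma–Hoeffding inequality, the average of $M$ such differences exceeds $\nu\varepsilon$ in absolute value with probability at most $2e^{-M\nu^2\varepsilon^2/8}$. There are at most $2nD^2$ sequences over all sites. With probability at least $1-\delta$, all of their averages are therefore at most $\nu\varepsilon$ in absolute value.

On this event, let $p\in P_i$ and $g=p-p^*$. Expanding $g$ in monomials and using (5) gives
$$\Big|\frac1M\sum_\ell I_\ell\big(\tanh p^*(V_\ell)-W_\ell\big)g(V_\ell)\Big|\le\nu\varepsilon\|g\|_1,$$
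$$\frac1M\sum_\ell I_\ell\,g(V_\ell)^2\ge(\zeta-\nu\varepsilon)\|g\|_1^2\ge\frac\zeta2\|g\|_1^2.$$
For $w=\pm1$, the function $z\mapsto\log(1+e^{-2wz})$ has derivative $\tanh z-w$. By (1), its second derivative is at least $e^{-2\lambda}$ on $[-\lambda,\lambda]$. Taylor's theorem now yields
$$\mathcal L_i(p)-\mathcal L_i(p^*)\ge-\nu\varepsilon\|g\|_1+2\nu\|g\|_1^2.$$
The right side exceeds $\nu\varepsilon^2$ whenever $\|g\|_1>\varepsilon$. ∎

To obtain Theorem 1.2, estimate $\widehat\psi(S)$ by the coefficient of $S\setminus\{i\}$ in the regression at $i=\min S$. The trajectory has length $2M/d$, and $1/\nu=\mathsf{poly}(d^k,e^{\lambda k})$. Each loss is convex and $2\sqrt D$-Lipschitz in the Euclidean norm of the coefficients, on a domain of radius $\lambda$. Projected gradient descent with averaging therefore has error at most $2\lambda\sqrt{D/N}$ after $N$ steps [Bub15, Theorem 3.2]. Each step costs $M\cdot\mathsf{poly}(D)$, which gives the stated runtime.

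## 6 Conclusion

The order of the field plays no role in the echo identity, which concerns two spins and uses only the symmetry of their interaction. In structure learning, $k$ enters only as a bound on the number of flips needed to make an edge visible.

We have not optimized the exponents in Theorem 4.4. Like the original proof, ours needs to see updates that leave a spin unchanged. That requirement has been removed for Ising models [GMM26], and it would be interesting to know whether a statistic as simple as (3) can remove it at higher orders.
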